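\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\dist}{\operatorname{dist}}

\title{Stochastically Stable Random Overlap Structures:\\ Classification and Applications to Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Random Overlap Structure (ROSt) is stochastically stable if its law is unchanged when its sampling measure is reweighted by a Gaussian field whose covariance is any positive multiple of the overlap. We classify these structures, with no assumption on the set of overlap values and no use of other fields. Their laws form the closed convex hull of an explicit family built from finitely many Poisson processes. Equivalently, the replicas can be represented by nonnegative functions that obey an Indian buffet prediction rule and one balance condition. The classification applies to the limiting overlaps of any Gaussian spin glass at a temperature where the limiting free energy exists and is differentiable. It also applies to the edge overlaps of the periodic metastates of the Gaussian Edwards--Anderson model, in every dimension and at every positive temperature.
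\end{abstract}

\section{Introduction}

This paper determines what stochastic stability says about the Gibbs measure of a spin glass. Let $H_N$ be a centered Gaussian process on $\{-1,+1\}^N$ with covariance $Nr(\sigma,\sigma')$, where $r(\sigma,\sigma)=1$. We call it a {\it Gaussian spin glass}. The Sherrington--Kirkpatrick (SK) model and the Edwards--Anderson (EA) model are the standard examples. Independent samples $\sigma^1,\sigma^2,\dots$ from the Gibbs measure at inverse temperature $\beta$ give the array $Q^{\beta,N}=\{r(\sigma^i,\sigma^j)\}$. One would like to know which limits such arrays can have.

Arguin and Chatterjee \cite{AC}, building on \cite{AiCo,ASS}, proved that every limit is {\it stochastically stable} whenever the limiting free energy is differentiable at $\beta$. They raised the problem of characterizing the stochastically stable arrays, as a route to properties shared by all spin glasses. They also showed by two examples that the answer is larger than the family of Ruelle Probability Cascades (RPC's) of the Parisi theory.

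The known classification theorems assume more than this stability. Ruzmaikina and Aizenman \cite{RA} treated uncorrelated fields. Arguin and Aizenman \cite{AA} obtained the RPC's from stability under infinitely many powers of the overlap, when the overlap takes finitely many values, and Miller \cite{Mi} weakened the finiteness condition. Panchenko \cite{Pa} proved ultrametricity from the Ghirlanda--Guerra identities for all powers. Recently Aronow and Lopatto \cite{AL} identified the limits for mixed even $p$-spin models, including the SK model, using the Parisi formula and the cavity equations for the spins. A general Gaussian spin glass, and the EA model in particular, comes with only one field. For one field, the main structural result of \cite{AC} is that the sampling measure is a point mass or has infinite-dimensional support.

Our main result, Theorem \ref{thm:main}, solves the characterization problem for one field. The two examples of \cite{AC} are a sum and a product of Poisson--Dirichlet structures. It turns out that finite sums of finite products, with factors allowed to be shared between the summands, generate all stochastically stable laws under mixtures and limits. The theorem also describes every such law directly, without passing to a limit.

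The statements are given in Sections \ref{sec:statement} and \ref{sec:glass}. Section \ref{sec:past} attaches a vector to each finite set of replicas by running the cavity evolution from the remote past. Section \ref{sec:geometry}, the core of the paper, shows that these vectors have the geometry of indicator functions. The theorem is deduced in Sections \ref{sec:buffet} and \ref{sec:poisson}.

\subsection{Poisson Products and Buffets}\label{sec:statement}

A ROSt is a random positive semidefinite array $\{q_{ij}\}_{i,j\in\N}$ with unit diagonal whose law is invariant under finite permutations of $\N$. Laws of ROSt's carry the topology of weak convergence. By the Dovbysh--Sudakov theorem, $q_{ij}=v^i\cdot v^j$ for $i\ne j$, where the {\it replicas} $v^i$ are independent samples from a random probability measure $\mu$ on the unit ball of a separable Hilbert space. The law of the ROSt determines the law of this {\it sampling measure} up to isometry \cite{PaDS}, \cite[Proposition 1.3]{AC}.

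Let $l$ be an independent centered Gaussian field with covariance $v\cdot v'$. The {\it cavity mapping} is
\begin{equation}\label{eq:cavity}
\Phi_\lambda\mu(dv)\ \propto\ e^{\lambda l(v)-\lambda^2|v|^2/2}\,\mu(dv).
\end{equation}
The ROSt is {\it stochastically stable} if $\Phi_\lambda\mu$ and $\mu$ give the same law of the array for every $\lambda>0$. The set of such laws is convex and compact \cite[Corollary 4.1]{AC}.

\begin{df}\label{df:product}
Take $q_0\geq0$, a finite set of {\rm dishes} $d$ with sizes $a_d>0$, and a finite nonempty set of {\rm types} $k$ with weights $\pi_k>0$ and exponents $\theta^k_d\in\{0\}\cup(1,\infty)$. Assume that $q_0+\sum_d(a_d\theta_d^k)^2\leq1$ for all $k$, and that
\begin{equation}\label{eq:balance}
\kappa:=q_0+\sum_d a_d^2\,\theta^k_d(\theta^k_d-1)\quad\text{does not depend on }k.
\end{equation}
Let $\Gamma_{d,1}<\Gamma_{d,2}<\cdots$ be independent Poisson processes of rate one on $(0,\infty)$, and let $e_0$, $e_{d,j}$ be orthonormal vectors. Put $D_k=\{d:\theta_d^k>0\}$. The {\rm Poisson product} with these data is the ROSt whose sampling measure gives, for each $k$ and each $(j_d)\in\N^{D_k}$,
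$$
\text{mass proportional to }\ \pi_k\prod_{d\in D_k}\Gamma_{d,j_d}^{-\theta_d^k}
\ \text{ to the vector }\ \sqrt{q_0}\,e_0+\sum_{d\in D_k}a_d\theta_d^k\,e_{d,j_d}.
$$
\end{df}

One type with one dish is a one-level RPC. The examples at the end of \cite{AC} correspond to two types with one dish each, and to one type with two dishes. Related non-hierarchical energy models were studied in \cite{BK}.

The second description uses a measure space of dishes. A dish is now recorded as a sequence $x=(x_i)$, where $x_i$ is the portion taken by replica $i$. Let $\mathcal X$ be the set of sequences with entries in $\{0\}\cup(1,\infty)$, infinitely many of them nonzero. For a measure $\Lambda$ on $\mathcal X$, let $\Lambda_n$ be the image of $\Lambda$ under $(x_1,\dots,x_n)$, with the origin removed.

\begin{df}\label{df:buffet}
A {\rm buffet} consists of a random number $q_0\geq0$ and a random measure $\Lambda$ on $\mathcal X$ with the following properties. Their joint law is invariant under finite permutations of the coordinates, $q_0+\int x_1^2\,d\Lambda\leq1$, and for every $n\geq1$ and every Borel function $\phi\geq0$ of $(x_1,\dots,x_n)$ with $\phi(0)=0$,
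\begin{equation}\label{eq:rule}
\E\Big[\int\phi\;x_{n+1}\,d\Lambda\ \Big|\ q_0,\Lambda_n\Big]=\int\phi\;\frac{x_1+\dots+x_n-1}{n}\,d\Lambda .
\end{equation}
The buffet is {\rm balanced} if $\kappa_i:=q_0+\int x_i(x_i-1)\,d\Lambda$ is almost surely the same for all $i$. It {\rm generates} the ROSt
$$
q_{ij}=q_0+\int x_ix_j\,d\Lambda,\qquad i\neq j .
$$
\end{df}

Suppose that a dish is always served in portions $1/\alpha$, and that $m\geq1$ of the first $n$ replicas took it. Then \eqref{eq:rule} says that the next replica takes it with probability $(m-\alpha)/n$. This is the rule of the stable Indian buffet process \cite{GG,TG}, whence the name. Unlike in that process, the choices for different dishes may be dependent. In an RPC, the dishes are the clusters of the tree, and any two sets of customers are nested or disjoint.

\begin{thm}\label{thm:main}
For the law $\prob$ of a ROSt, the following are equivalent:
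\begin{enumerate}
\item[(i)] $\prob$ is stochastically stable;
\item[(ii)] $\prob$ is the law of the ROSt generated by a balanced buffet;
\item[(iii)] $\prob$ belongs to the closed convex hull of the laws of the Poisson products.
\end{enumerate}
\end{thm}

We do not claim that the approximation in (iii) is unique. Taking $\phi=x_i$ in \eqref{eq:rule} gives, for $i\leq n$,
\begin{equation}\label{eq:GG}
\E[q_{i,n+1}\mid q_0,\Lambda_n]=\frac1n\Big(\kappa_i+\sum_{j\leq n,\ j\neq i}q_{ij}\Big).
\end{equation}
When the $\kappa_i$ equal a deterministic constant, this yields the Ghirlanda--Guerra identities for the first power of the overlap. Conjecture 2 of \cite{AC} proposes that these identities single out the extreme stochastically stable laws. One inclusion holds and the other does not.

\begin{cor}\label{cor:extreme}
Every extreme stochastically stable law is a limit of laws of Poisson products, without mixing, and satisfies the Ghirlanda--Guerra identities for the first power. Some stochastically stable laws satisfy these identities without being extreme.
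\end{cor}

\subsection{Application to Spin Glasses}\label{sec:glass}

Stochastic stability is known in the following two settings.
\begin{enumerate}
\item[(A)] The ROSt is a limit point of $Q^{\beta,N}$ for a Gaussian spin glass whose limiting free energy exists and is differentiable at $\beta>0$ \cite[Corollary 1.11]{AC}.
\item[(B)] The ROSt is the edge overlap array of a metastate of the EA model on $\mathbb Z^d$, built with periodic boundary conditions and Gaussian couplings. Here $d$ and $0<\beta<\infty$ are arbitrary \cite[Theorem 4.3]{AD}.
\end{enumerate}

\begin{cor}
In settings (A) and (B), the ROSt is generated by a balanced buffet, and its law is a limit of mixtures of Poisson products.
\end{cor}

In particular the overlaps are inner products of nonnegative functions. No perturbation of the Hamiltonian is involved. The corollary restricts the form that replica symmetry breaking can take in the EA model. It does not say whether such breaking occurs, or whether it is ultrametric.

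Several ideas in the proof have antecedents. Duplicating a replica and taking barycenters is central in \cite{Pa}. The use of bounded closure in a Hilbert space attached to a first-order structure comes from model theory. Chevalier and Hrushovski \cite{CH} prove a structure theorem for such spaces under a discreteness hypothesis, which covers the case of finitely many inner products. Our Theorem \ref{thm:meet} plays the role of their one-basedness, with no discreteness available. Its proof was guided by Goode's theorem that trivial theories of finite rank are one-based \cite{Go}, and by the conditionally independent copies of Zhang and Yeung \cite{ZY}. None of these results is used. From logic we need only the existence of saturated, homogeneous elementary extensions.

\section{The Past of the Cavity Evolution}\label{sec:past}

In Sections \ref{sec:past}--\ref{sec:buffet}, the law $\prob$ is stochastically stable.

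\subsection{The Drift Vectors}

Start at time $-N$ from a sampling measure of $\prob$, and put $\mu_{t+1}=\Phi_1\mu_t$ with independent fields. At each integer time $t\leq0$, draw an infinite sample from $\mu_t$, whose members we call {\it probes}. At time $0$, draw in addition the replicas $v^1,v^2,\dots$. By stability and uniqueness up to isometry, the laws of the Gram arrays of all these vectors are consistent in $N$. Kolmogorov's theorem provides one Gram array with probes at all integer times $t\leq0$.

For $T\in\N$ and finite $S\subset\N$, let $\F_T^S$ be generated by the inner products among the probes of times $\leq-T$ and the replicas $v^S=(v^i)_{i\in S}$. Write $\F_T=\F_T^\emptyset$. All $\sigma$-algebras are completed. The measures $\mu_t$ are equivalent, so the probes of any one time span the same space $\mathcal H$. The Gram--Schmidt procedure turns the probes of time $-T$ into a basis of $\mathcal H$. Measurability and conditional expectation of vectors with respect to $\F_T^S$ refer to coordinates in this basis. The change of basis between times $-T-1$ and $-T$ is $\F_T$-measurable. Hence the $\F_T^S$-measurable vectors form a decreasing sequence of closed subspaces of $L^2$.

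Let $m$ be the barycenter of $\mu_0$. The {\it drift vector} of $S$ is the $L^2$ limit
\begin{equation}\label{eq:y}
y_S=\lim_{T\to\infty}\E\Big[\sum_{i\in S}v^i-|S|\,m\ \Big|\ \F_T^S\Big].
\end{equation}
We have $y_\emptyset=0$ and $|y_S|\leq2|S|$. Call a random variable or vector {\it $S$-remote} if it is $\F_T^S$-measurable for all $T$. Then $y_S$ is $S$-remote. For $S=\{1,\dots,n\}$ and every $S$-remote vector $h$ in $L^2$,
\begin{equation}\label{eq:ibp}
\E\,h\cdot\big(v^1+\dots+v^n-nv^{n+1}-y_S\big)=0 .
\end{equation}

Given $\F_T$, the measure $\mu_{-T}$ is deterministic, and $y_S$ is a deterministic symmetric function of $v^S$ that depends only on $|S|$. We may realize the remaining evolution as $\mu_{t-T}\propto e^{g_t(v)-t|v|^2/2}\mu_{-T}$, where $(g_t)_{t\leq T}$ is a cylindrical Brownian motion. Write $g=g_T$, let $\pi_S$ be the law of $v^S$ given $\F_T$, and set
$$
L_S=\frac{d\mu_0^{\otimes S}}{d\pi_S}(v^S),\qquad \tilde L_S=\exp\big(g(y_S)-T|y_S|^2/2\big).
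$$
Thus $L_S$ is the density of the law of $g$ given $\F_T^S$ with respect to its Gaussian law. The next lemma says that this conditional law is close to a Gaussian shift.

\begin{lem}\label{lem:drift}
As $T\to\infty$, we have $\E\log(L_S/\tilde L_S)=o(T)$, and $\frac2T\log L_S\to|y_S|^2$ in probability. There are variables $\delta^S_T\geq0$ with $\E\delta_T^S\to0$ such that, for all $\F_T^S$-measurable $h$,
\begin{equation}\label{eq:lln}
\E\big[(g(h)/T-h\cdot y_S)^2\mid\F_T^S\big]\leq\delta_T^S\,|h|^2 .
\end{equation}
\end{lem}

\begin{proof}
We use F\"ollmer's drift \cite{Fo}. The gradient of $\log L_S$ in $g$ is the bounded vector $\sum_{i\in S}v^i-|S|m$. Let $b_t$ be its conditional expectation given $\F_T^S$ and $(g_s)_{s\leq t}$. By the Clark--Ocone formula and Girsanov's theorem, $dg_t=b_t\,dt+dW_t$, where $W$ is a cylindrical Brownian motion given $\F^S_T$. Moreover
$$
\log L_S=\int_0^Tb_t\cdot dW_t+\frac12\int_0^T|b_t|^2dt,\qquad
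\E\log\frac{L_S}{\tilde L_S}=\frac12\,\E\int_0^T|b_t-y_S|^2dt .
$$
For integer $t$, the Markov property identifies $b_t$ with the conditional expectation in \eqref{eq:y} at $T-t$. Also $\E|b_t-y_S|^2$ increases in $t$, since $b_t-y_S$ is a martingale. Therefore $\E\int_0^T|b_t-y_S|^2dt=o(T)$, and the three claims follow.
\end{proof}

For $S\subset S'$ and $\F_T^S$-measurable $h$, two applications of \eqref{eq:lln} give
\begin{equation}\label{eq:orth}
\E\big[(h\cdot(y_{S'}-y_S))^2\mid\F_T^S\big]\leq2|h|^2\,\E[\delta_T^S+\delta_T^{S'}\mid\F_T^S].
\end{equation}
In particular $y_{S'}-y_S$ is almost surely orthogonal to each $S$-remote vector.

\subsection{Three Almost Sure Properties}

Let $K_n^0$ be the closed convex hull of $\{y_U:U\subset\N,\ |U|\leq n\}$, and let $\C^0$ be the closed convex cone generated by all the $y_U$. Given the probes, the replicas are independent, with a law equivalent to $\mu_{-T}$. The values of a measurable function on tuples of distinct replicas therefore form a dense subset of its essential range. This remains true when some arguments are held fixed. Hence $K_n^0$ and $\C^0$ are determined by $\F_T$, for every $T$. Also, any of the indices in $U$ can be replaced by arbitrarily large new indices, at the cost of an arbitrarily small change in $y_U$.

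\begin{prop}\label{prop:three}
The following hold almost surely, for all $k,n$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] Fix $S\subset S'$ and an $S'$-remote event $\mathcal E$. On $\mathcal E$, there are tuples $S'_1,\dots,S_k'$, obtained by changing the indices of $S'\setminus S$, that satisfy $\mathcal E$ in place of $S'$ and for which $|(y_{S_i'}-y_S)\cdot(y_{S_j'}-y_S)|<\epsilon$ when $i\neq j$.
\item[(b)] For finite $S,U$ and $h\in\operatorname{span}\{y_{S'}:S'\subset S\}$, we have $2h\cdot y_U-|h|^2\leq y_S\cdot y_U$.
\item[(c)] If $|U_1|,\dots,|U_k|\leq n$, there is $S\supset\bigcup_iU_i$ with $|S|\leq kn$ such that $\frac1k(\sum_iy_{U_i}-y_S)$ is within $\epsilon$ of $K_n^0$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Take $N$ copies of $v^{S'\setminus S}$, independent given $\F_T^S$, the first being the original. By exchangeability, the probability that the first satisfies $\mathcal E$ while fewer than $k$ of them do is at most $k/N$. By \eqref{eq:orth}, the inner products between different copies of $y_{S'}-y_S$ tend to $0$ in probability as $T\to\infty$. The copies that satisfy $\mathcal E$ give points of the essential range of $y_{S'}-y_S$ on $\mathcal E$, and these are limits of values on actual replicas. Let $T\to\infty$ and then $N\to\infty$.

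(b) By changing the indices of $U$ we may assume $S\cap U=\emptyset$. It suffices to treat $h$ with fixed rational coefficients. Put $I=|y_S|^2+|y_U|^2-|y_{S\cup U}|^2$. Lemma \ref{lem:drift} gives
$$
\iota:=\log\frac{d\pi_{S\cup U}}{d(\pi_S\otimes\pi_U)}=\log\frac{L_SL_U}{L_{S\cup U}}=\frac T2I+o(T)\quad\text{in probability.}
$$
Draw $g'$ from the law of $g$ given $\F_T^U$, conditionally independently of $v^S$. Weighting by $e^{-\iota}$ makes $v^S$ and $v^U$ independent given $\F_T$. It thus makes $g'$ Gaussian and independent of $v^S$, so that
$$
\E\exp\big(g'(h)-T|h|^2/2-\iota\big)=1 .
$$
By \eqref{eq:lln}, $g'(h)/T\to h\cdot y_U$ in probability. Markov's inequality yields $2h\cdot y_U-|h|^2\leq I$ almost surely. Now let $c=y_S+y_U-y_{S\cup U}$. By \eqref{eq:orth}, $h\cdot c=h\cdot y_U$ and $I+|c|^2=2y_S\cdot y_U$. The first identity gives $2h\cdot y_U-|h|^2\leq|c|^2$. Adding the two bounds proves (b).

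(c) Replacing repeated occurrences of an index by new indices, we may assume that the $U_i$ are disjoint. Let $S$ be their union. Work conditionally on $\F_T$, and put $Z_i(g)=\int\tilde L_{U_i}\,d\pi_{U_i}$, so that $\E Z_i=1$. Define a second law $\tilde\prob$ for $(g,v^S)$ as follows. The field $g$ is Gaussian, and given $g$ the blocks $v^{U_i}$ are independent with laws $Z_i^{-1}\tilde L_{U_i}\pi_{U_i}$. The mean relative entropy of the true law with respect to $\tilde\prob$ is
$$
\sum_i\E\log(L_{U_i}/\tilde L_{U_i})+\sum_i\E\log Z_i\ \leq\ o(T).
$$
Let $\mathsf K$ be the relative entropy between the two conditional laws of $g$ given $v^S$. The chain rule gives $\E\mathsf K=o(T)$.

Under $\tilde\prob(\,\cdot\mid v^S)$, the density of $g$ with respect to the Gaussian law is proportional to $\exp\sum_i(g(y_{U_i})-\log Z_i(g))$. The gradient of $\log Z_i$ lies in $K_n^0$. Gaussian integration by parts shows that the mean of $g/T$ is $\sum_iy_{U_i}-kw$ for some $w\in K_n^0$. The density is log-concave, and stays so under linear exponential tilts. The Brascamp--Lieb inequality \cite{BL}, applied to finite-dimensional approximations, bounds the variance of $g(h)$ by $T|h|^2$ under every such tilt. So $g(h)$ is sub-Gaussian with that variance. By the entropy inequality, the means of $g/T$ under the two conditional laws differ in norm by at most $\sqrt{2\mathsf K/T}$. With \eqref{eq:lln} we obtain
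$$
\Big|\sum_iy_{U_i}-y_S-kw\Big|\leq\sqrt{2\mathsf K/T}+\sqrt{\delta_T^S},
$$
which tends to $0$ in probability.
\end{proof}

\section{The Geometry of the Drift Vectors}\label{sec:geometry}

We now show that Proposition \ref{prop:three} forces the $y_S$ to behave like indicator functions. The argument repeatedly takes independent copies of a configuration over a part of it. To make this exact, we first enlarge the set of replicas.

\subsection{Flats}

A {\it term} is a rational linear combination of symbols $v^i$ and $y_{\{i_1,\dots,i_k\}}$. Regard $\N$ as a first-order structure with equality and the countably many relations $p\cdot p'<c$, where $p,p'$ are terms and $c\in\mathbb Q$. The event that a formula holds at a tuple $S$ of distinct indices is $S$-remote. This follows by induction on the formula: almost surely, $\exists j\,\varphi(S,j)$ holds if and only if $\varphi(S,j)$ holds for some $j\in S$, or for a set of values of $v^j$ of positive $\mu_{-T}$-measure. Fix, for the whole section, an outcome for which Proposition \ref{prop:three} holds, with (a) applied to every formula.

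Each of (a), (b), (c) is then a family of first-order sentences. For (c), note that a point of $K_n^0$ is within $3n/\sqrt N$ of an average of $N$ of the generating vectors, as one sees by random sampling.

Call a set {\it small} if its cardinality is below the strong limit cardinal $\beth_\omega$. The structure has an elementary extension $\I\supset\N$ with two properties \cite[Chapter 10]{Ho}. It is saturated: a small, finitely satisfiable set of formulas with parameters is satisfiable. It is homogeneous: two small tuples that satisfy the same formulas are related by an automorphism. The vectors $v^i$ and $y_S$, for $i\in\I$ and finite $S\subset\I$, span a Hilbert space $\HH\supset\mathcal H$, on which automorphisms act by isometries. Properties (a)--(c) hold in $\I$. Define $K_n$ and $\C$ in $\HH$ as we defined $K^0_n$ and $\C^0$.

Saturation will mostly be used in the following form, which we call {\it compactness}. Consider a small family of conditions on unknown automorphisms $\sigma_j$. Each condition either fixes an index, or is a non-strict inequality for a number $\sigma_jh\cdot h'$ or $\sigma_jh\cdot\sigma_{j'}h'$, with $h,h'\in\HH$. If every finite subfamily can be met up to an arbitrarily small error, then the whole family can be met. Indeed, the conditions involve a small set $Z$ of indices. We ask for tuples $\sigma_jZ$ that satisfy the same formulas as $Z$ and all the approximate conditions, and then use homogeneity. The condition $\sigma h=h$ is of the allowed form.

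For small $Z\subset\I\cup\HH$, let $\Aut(Z)$ be the group of automorphisms that fix $Z$ pointwise. Let $[Z]$ be the closed subspace of vectors whose $\Aut(Z)$-orbit is totally bounded. By compactness, these are exactly the vectors with small orbit. By homogeneity there are at most $2^{|Z|+\aleph_0}$ orbits, so $[Z]$ is small. The subgroup of $\Aut(Z)$ that fixes $[Z]$ pointwise therefore has small index, and it follows that $[[Z]]=[Z]$.

A {\it flat} is a subspace $E=[E]$ contained in $[S]$ for some finite $S\subset\I$. We write $P_E$ for the orthogonal projection on $E$, and $EF=[E\cup F]$ for the join of two flats, which is a flat. Let $\mathcal D$ be the union of all flats. For $V\in\mathcal D$, $[V]$ is the smallest flat containing $V$.

\begin{lem}\label{lem:copies}
\begin{enumerate}
\item[(1)] For a flat $E$ and small subspaces $F,F'$, there is $\sigma\in\Aut(E)$ with $\sigma(1-P_E)F\perp F'$. Moreover $P_EK_n\subset K_n$.
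\item[(2)] If $h\in[V]$ and $F_k$ are flats with $\dist(V,F_k)\to0$, then $\dist(h,F_k)\to0$.
\item[(3)] $P_{[S]}y_{S'}=y_S$ for finite $S\subset S'\subset\I$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) This is the usual weak mixing argument \cite{BR}. Let $h_1,\dots,h_k\perp E$ and $Q=\sum_ih_i\otimes h_i$. Suppose that $\langle\sigma Q,Q\rangle=\sum_{i,j}(\sigma h_i\cdot h_j)^2$ is bounded away from $0$ on $\Aut(E)$. Then the least-norm point of the closed convex hull of the orbit of $Q$ is a nonzero invariant symmetric Hilbert--Schmidt operator on $E^\perp$. It has a finite-dimensional invariant eigenspace, contrary to $[E]=E$. Compactness now gives $\sigma$.

By iteration we obtain copies $\sigma_1F,\sigma_2F,\dots$ whose components in $E^\perp$ are pairwise orthogonal. We call them {\it independent over $E$}. The averages of such copies of a vector $V$ converge to $P_EV$, so $P_EK_n\subset K_n$.

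(2) Suppose that $\dist(h,F_k)\geq\epsilon$ along a subsequence. Independent copies over $F_k$ move $V$ by at most $2\dist(V,F_k)$, and give infinitely many images of $h$ at mutual distance at least $\epsilon$. By compactness there are such images under $\Aut(V)$, a contradiction.

(3) Put $\Delta=y_{S'}-y_S$. By (a), saturation and homogeneity, there are $\sigma_j\in\Aut(S)$ such that the $\sigma_j\Delta$ are pairwise orthogonal. Then $\sigma_jP_{[S]}\Delta=P_{[S]}\sigma_j\Delta$ tends weakly to $0$. It stays in a compact set and has constant norm, so it vanishes.
\end{proof}

By (3), the formula $\ell(h)=h\cdot y_S$ for $h\in[S]$ defines an automorphism-invariant linear functional on $\mathcal D$. For a flat $E$, let $y_E\in E$ represent the restriction of $\ell$ to $E$. Thus $y_{[S]}=y_S$, and $P_Ey_F=y_E$ when $E\subset F$. Put
$$
f(E)=|y_E|^2=\ell(y_E),\qquad c_{E,F}=y_E+y_F-y_{EF}.
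$$
Expanding the square gives
\begin{equation}\label{eq:c}
\ell(c_{E,F})+|c_{E,F}|^2=2\,y_E\cdot y_F .
\end{equation}

\begin{lem}\label{lem:basic}
Let $E,F$ be flats.
\begin{enumerate}
\item[(1)] $|V|^2\leq\ell(V)$ for $V\in K_n\cap\mathcal D$, and $0\leq y_E\cdot y_F\leq f(E)$.
\item[(2)] $\frac1k(\sum_{i\leq k}y_{U_i}-y_{\bigcup U_i})\in K_n$ if all $|U_i|\leq n$.
\item[(3)] $c_{E,F}\in2K_n$ for some $n$, and $|y_{EF}-y_F|^2\leq f(E)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $w=P_Ey_U$. Take copies $U_1,\dots,U_k$ of $U$ independent over $E$, and a finite $S$ that contains them and has $E\subset[S]$. Take one more copy $U'$ with $y_{U'}-w\perp[S]$. Apply (b) to $S$, $U'$ and $h=\frac1k\sum_iy_{U_i}$, and let $k\to\infty$. This gives $|w|^2\leq y_E\cdot w$. The inequality defines a closed convex set, so it holds on $P_EK_n$. This proves the first claim. Since $y_F$ lies in some $K_n$, we get $|P_Ey_F|^2\leq y_E\cdot y_F\leq|y_E||P_Ey_F|$, which proves the second.

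(2) Apply the projection on $[\bigcup U_i]$ to (c).

(3) By Lemma \ref{lem:copies}(1), choose $S,U$ with $E\subset[S]$ and $F\subset[U]$ such that $y_S-y_E$ and $y_U-y_F$ are orthogonal to $EF$. Then $c_{E,F}=P_{EF}(y_S+y_U-y_{S\cup U})\in2K_n$. Finally $|y_{EF}-y_F|^2=f(E)-\ell(c_{E,F})\leq f(E)$.
\end{proof}

\subsection{Decomposition into Layers}

\begin{lem}\label{lem:tangent}
Let $V\in K_n\cap\mathcal D$ and $E=[V]$. Then $-y_E$ lies in the closed cone generated by $(K_n\cap E)-V$.
\end{lem}

\begin{proof}
By duality, it suffices to prove that $\ell(h)\leq0$ whenever $h\in E$ satisfies $h\cdot(W-V)\geq0$ for all $W\in K_n\cap E$. By projection, this holds for all $W\in K_n$. Fix $k$. In convex combinations of the $y_U$ that approach $V$, the total weight of the terms with $h\cdot(y_U-V)>k^{-2}$ tends to $0$. Random sampling therefore gives $U_1,\dots,U_k$ of size at most $n$ whose average $\bar y=\frac1k\sum_iy_{U_i}$ satisfies
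$$
|\bar y-V|\leq3n/\sqrt k,\qquad h\cdot(\bar y-V)\leq k^{-2}.
$$
Let $F_k=[\bigcup U_i]$. Since $\bar y-y_{F_k}/k\in K_n$, we have $h\cdot y_{F_k}\leq1/k$. By Lemma \ref{lem:basic}(3),
$$
\ell(h)=h\cdot y_{F_k}+h\cdot(y_{EF_k}-y_{F_k})\leq1/k+\dist(h,F_k)\,|y_E| .
$$
The right-hand side tends to $0$ by Lemma \ref{lem:copies}(2).
\end{proof}

\begin{lem}\label{lem:monotone}
If $E\subset F$ are flats and $W\in K_n$, then $y_E\cdot W\leq y_F\cdot W$.
\end{lem}

\begin{proof}
Put $h=y_F-y_E$. For flats $G\subset F$, we have $h\cdot y_G=f(G)-y_E\cdot y_G\geq0$. Given $\delta>0$, let $V$ minimize $h\cdot V+\delta|V|^2$ on $K_n\cap F$. Lemma \ref{lem:tangent} gives $h\cdot y_{[V]}+2\delta\ell(V)\leq0$. Hence $\ell(V)\leq0$, and $V=0$ by Lemma \ref{lem:basic}(1). Letting $\delta\to0$ shows that $h$ is nonnegative on $K_n\cap F=P_FK_n$.
\end{proof}

Say that $V$ is {\it layered in $E$, with height at most $s$}, if $V=\int_0^sy_{G_t}\,dt$ for a decreasing family of flats $G_t\subset E$. This is the analogue of writing a function as the integral of the indicators of its level sets.

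\begin{prop}\label{prop:layers}
Every $V\in K_n\cap\mathcal D$ is layered in $[V]$, with height at most $1$.
\end{prop}

\begin{proof}
On the Hilbert space $E=[V]$, let $J$ equal $\ell$ on $K_n\cap E$ and $+\infty$ elsewhere. Let $W\in K_n\cap E$. By Lemma \ref{lem:monotone}, $y_{[W]}$ is a subgradient of $J$ at $W$. If $p$ is any subgradient, then $(y_E-p)\cdot(W'-W)\geq0$ for $W'\in K_n\cap E$. Lemma \ref{lem:tangent} then gives $p\cdot y_{[W]}\geq|y_{[W]}|^2$. So $y_{[W]}$ is the subgradient of least norm.

For a lower semicontinuous convex function $J$ that has a subgradient at $V$, there is a unique Lipschitz curve with $V_0=V$ and $-\dot V_t\in\partial J(V_t)$. For almost every $t$, $-\dot V_t$ is the subgradient of least norm \cite[Theorem 3.1]{Br}. Thus $V=V_1+\int_0^1y_{G_t}dt$, where $G_t=[V_t]$. The same construction, started from $V_s$ inside $G_s$, gives a solution in $E$. By uniqueness, $G_t\subset G_s$ for $t\geq s$. Consequently
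$$
\ell(V_1)+f(G_1)=y_{G_1}\cdot V\leq f(G_1),
$$
by Lemma \ref{lem:basic}(1), and $V_1=0$.
\end{proof}

Lemmas \ref{lem:basic} and \ref{lem:monotone} give the first of the two properties that we carry forward.
\begin{enumerate}
\item[(L1)] For flats $E\subset F$ and $G$, we have $P_Ey_F=y_E$ and $0\leq y_E\cdot y_G\leq y_F\cdot y_G\leq f(G)$.
\end{enumerate}
If $V=\int_0^sy_{G_t}dt$ and $V'$ are layered, it follows that $y_E\cdot V$ increases with $E$, and that
\begin{equation}\label{eq:layered}
y_{G_t}\cdot V\geq tf(G_t),\qquad y_E\cdot V\leq\min\{sf(E),\ell(V)\},\qquad 0\leq V\cdot V'\leq s\,\ell(V').
\end{equation}
By the first inequality, $V$ has height at most $s'$ as soon as $y_{G_t}\cdot V\leq s'f(G_t)$ for all $t$. Now $c_{E,F}$ is layered by Proposition \ref{prop:layers}, and $y_G\cdot c_{E,F}\leq f(G)$ for $G\subset EF$. This gives the second property.
\begin{enumerate}
\item[(L2)] $P_Ey_F$ is layered in $E$, and $c_{E,F}$ is layered in $EF$. Both have height at most $1$.
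\end{enumerate}
From (L1), (L2) and \eqref{eq:c} we get, for layered $V$,
\begin{gather}
c_{E,F}\cdot V\leq y_E\cdot V,\qquad y_{EF}\cdot V\leq(y_E+y_F)\cdot V,\label{eq:sub}\\
|c_{E,F}|^2\leq y_E\cdot y_F\leq\ell(c_{E,F})\leq2\,y_E\cdot y_F.\label{eq:info}
\end{gather}

\subsection{Intersections}

If $y_E$, $y_F$ and $y_{EF}$ were the indicators of two sets and of their union, then $c_{E,F}$ would be the indicator of the intersection. We show that $c_{E,F}$ does consist of a single layer.

\begin{thm}\label{thm:meet}
For any flats $A,B$, there is a flat $G\subset AB$ with $c_{A,B}=y_G$. In particular
\begin{equation}\label{eq:modular}
y_A\cdot y_B=f(A)+f(B)-f(AB).
\end{equation}
\end{thm}

\begin{proof}
Write $c_{A,B}=\int_0^1y_{G_t}dt$. If $f(G_t)$ is constant on $(0,1)$, then so is $y_{G_t}$, and \eqref{eq:modular} follows from \eqref{eq:c}. Otherwise there is $s\in(0,1)$ with $f(G_s)<\ell(c_{A,B})$. We derive a contradiction. Steps 1--3 produce two flats that are correlated, but only through layers of small height. Step 4 shows that no such pair exists.

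\medskip\noindent{\it Step 1: removing the top layers.}
Put $O=G_s$. For flats $E\supset O$, set $y_E'=y_E-y_O$. These vectors satisfy (L1), and we claim that they satisfy (L2). Let $E,F\supset O$, and let $V=\int_0^1y_{H_t}dt$ be either $P_Ey_F$ or $c_{E,F}$. Since $y_O\cdot V=f(O)$, we have $y_O\cdot y_{H_t}=f(O)$ for $t<1$. Then \eqref{eq:info} gives $f(OH_t)\leq f(H_t)$, that is, $y_{OH_t}=y_{H_t}$. So $V-y_O=\int_0^1y'_{OH_t}dt$, as claimed.

For the pair $AO,BO$, the new version of $c$ is
$$
c'=y_{AO}+y_{BO}-y_{AB}-y_O=c_{A,B}+y_O-c_{A,O}-c_{B,O}.
$$
The first expression gives $\ell(c')\geq\ell(c_{A,B})-f(O)>0$. For $G\supset O$, the second gives
$$
y_G'\cdot c'\leq y'_G\cdot c_{A,B}=\int_0^sy_G'\cdot y'_{G_t}\,dt\leq s\,|y_G'|^2 .
$$
From now on we use only flats that contain $O$ and automorphisms that fix $O$ pointwise. We drop the primes and write $A,B$ for $AO,BO$. Properties (L1), (L2) and their consequences remain valid. In addition,
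\begin{equation}\label{eq:gap}
y_A\cdot y_B>0,\quad\text{and $c_{A,B}$ has height at most }s<1 .
\end{equation}

\medskip\noindent{\it Step 2: a long chain.}
For $n$ a power of $2$, we construct flats $A_0,\dots,A_n$ such that each consecutive pair is an automorphic image of $(A,B)$ or $(B,A)$, and $y_{A_0}\cdot y_{A_n}>0$. Writing $A_{i:j}$ for the join of $A_i,\dots,A_j$, we also require
\begin{equation}\label{eq:chain}
y_{A_{i:j}}=\sum_{i<k\leq j}y_{A_{k-1}A_k}-\sum_{i<k<j}y_{A_k}\qquad(i<j).
\end{equation}
Start with $A,B$. To double the length, choose $\sigma\in\Aut(A_n)$ such that $\sigma A_{0:n}$ is independent of $A_{0:n}$ over $A_n$, and put $A_{n+j}=\sigma A_{n-j}$. Then $y_{A_0}\cdot y_{A_{2n}}=|P_{A_n}y_{A_0}|^2>0$. For $i<n<j$, let $c=c_{A_{i:n},A_{n:j}}$. Independence and \eqref{eq:info} give $|c|^2\leq f(A_n)$, while $c\cdot y_{A_n}=f(A_n)$. Hence $c=y_{A_n}$, which proves \eqref{eq:chain} for the doubled chain.

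Formula \eqref{eq:chain} can be rewritten as
$$
2y_{A_{0:n}}=y_{A_0}+y_{A_n}+\sum_{k=1}^n\big(y_{A_{k-1}A_k}-c_{A_{k-1},A_k}\big).
$$
By \eqref{eq:gap} and (L1), $y_E\cdot c_{A_{k-1},A_k}\leq s\,y_E\cdot y_{A_{k-1}A_k}$ for every flat $E$. Therefore
\begin{equation}\label{eq:green}
(1-s)\sum_{k=1}^ny_E\cdot y_{A_k}\leq2f(E).
\end{equation}

\medskip\noindent{\it Step 3: the ends of the chain are weakly coupled.}
Put $\eta=1/100$, take $n\geq64/(\eta^2(1-s))$, and write $X=A_0$, $Y=A_n$. Say that $X$ {\it dominates} $E$ if $y_X\cdot V\geq\eta\,y_E\cdot V$ for all layered $V$. We claim that in this case
\begin{equation}\label{eq:weak}
y_E\cdot y_Y\leq\eta f(E)/16 .
\end{equation}
Fix $k$, and put $M=A_k$, $X'=A_{0:k}$, $Y'=A_{k:n}$. By \eqref{eq:chain}, $c_{X',Y'}=y_M$, so $y_{X'}\cdot y_{Y'}=y_{X'}\cdot y_M$. Since $ME\subset Y'E$, it follows that $y_{X'}\cdot c_{Y',E}\leq y_{X'}\cdot c_{M,E}$. Therefore
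$$
\eta\,y_E\cdot y_Y\leq\eta\,y_E\cdot y_{Y'}=\eta\,y_E\cdot c_{Y',E}\leq y_{X'}\cdot c_{Y',E}\leq\ell(c_{M,E})\leq2\,y_E\cdot y_{A_k}.
$$
Averaging over $k$ and using \eqref{eq:green} gives \eqref{eq:weak}.

We use this in the following form.
\begin{enumerate}
\item[$(*)$] Let $F\subset Y$ be a flat. Suppose that each of $(\tilde X,F_1),\dots,(\tilde X,F_8)$ is an automorphic image of $(X,F)$, and put $\mathbf F=F_1\cdots F_8$. Then $c_{\tilde X,\mathbf F}$ has height at most $\eta$.
\end{enumerate}
To see this, write $c_{\tilde X,\mathbf F}=\int_0^1y_{E_t}dt$ and $E=E_\eta$. By \eqref{eq:sub}, $\tilde X$ dominates $E$. By \eqref{eq:layered}, \eqref{eq:sub} and \eqref{eq:weak},
$$
\eta f(E)\leq y_E\cdot c_{\tilde X,\mathbf F}\leq y_E\cdot y_{\mathbf F}\leq\sum_{l=1}^8y_E\cdot y_{F_l}\leq\eta f(E)/2 .
$$
So $f(E)=0$, which is $(*)$.

\medskip\noindent{\it Step 4: a complete bipartite configuration.}
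Write $P_Yy_X=\int_0^1y_{H_t}dt$, and let $\theta=\sup\{t:f(H_t)>0\}$. Then $\theta>0$, because $y_X\cdot y_Y>0$. We have $y_{H_t}\cdot y_X=y_{H_t}\cdot c_{X,Y}$, so $(*)$ with all $F_l=Y$ gives $\theta\leq\eta$. Put $F=H_{\theta/2}$ and $\rho=y_X\cdot y_F$. By \eqref{eq:layered},
$$
\rho\geq\theta f(F)/2>0,\qquad|P_Fy_X|^2=P_Yy_X\cdot P_Fy_X\leq\theta\rho .
$$
Choose an integer $m$ with $1/8\leq m\theta\leq1/4$. Take copies $X_1,\dots,X_m$ of $X$ independent over $F$, with join $\mathbf X$. Then take copies $F_1,\dots,F_8$ of $F$ independent over $\mathbf X$, with join $\mathbf F$. Every pair $(X_i,F_l)$ is an automorphic image of $(X,F)$. Put
$$
W=\sum_ly_{F_l},\qquad Z_i=c_{X_i,\mathbf F},\qquad Z=\sum_iZ_i .
$$
Since $Z_i-y_{X_i}\perp\mathbf F$, we have $Z\cdot W=8m\rho$. For $l\neq l'$ and $i\neq j$, the bounds \eqref{eq:layered}--\eqref{eq:info} and $(*)$ give
\begin{align*}
y_{F_l}\cdot y_{F_{l'}}&=|P_{\mathbf X}y_F|^2\leq y_{\mathbf X}\cdot y_F\leq m\rho,\\
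Z_i\cdot Z_j&\leq y_{X_i}\cdot y_{X_j}=|P_Fy_X|^2\leq\theta\rho,\\
|Z_i|^2&\leq\eta\,\ell(Z_i)\leq2\eta\,y_{X_i}\cdot y_{\mathbf F}\leq16\eta\rho .
\end{align*}
Thus $|W|^2\leq16\rho/\theta+64m\rho$ and $|Z|^2\leq16\eta m\rho+m^2\theta\rho$. By the Cauchy--Schwarz inequality,
$$
1\leq\Big(\frac1{4\theta}+m\Big)\Big(\frac{16\eta}m+\theta\Big)=\frac{4\eta}{m\theta}+\frac14+16\eta+m\theta\leq0.98 ,
$$
which is the desired contradiction.
\end{proof}

\begin{cor}\label{cor:sets}
Let $E$ be a flat. There are a finite measure space $(\Omega,\lambda)$ and sets $\Omega_G$, indexed by the flats $G\subset E$, such that $\Omega_E=\Omega$ and $y_G\mapsto1_{\Omega_G}$ extends to a linear isometry into $L^2(\lambda)$. The image of $\C\cap E$ consists of nonnegative functions, and is closed under $V\mapsto(V-t)_+$ for $t\geq0$.
\end{cor}

\begin{proof}
Let $G_1,\dots,G_N\subset E$. For $J\subset\{1,\dots,N\}$, let $G_J$ be the join of the $G_j$, $j\in J$, with $G_\emptyset=[\emptyset]$. Put $z_J=y_E-y_{G_J}$ and $\psi(J)=f(E)-f(G_J)$. By \eqref{eq:modular}, $z_J\cdot z_{J'}=\psi(J\cup J')$. Define $\lambda_J$ by $\psi(J)=\sum_{J'\supset J}\lambda_{J'}$. M\"obius inversion gives
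$$
\lambda_J=\Big|\sum_{J'\supset J}(-1)^{|J'\setminus J|}z_{J'}\Big|^2\geq0 .
$$
Give mass $\lambda_J$ to the point of $\{0,1\}^N$ whose zero set is $J$. These measures are consistent. Kolmogorov's theorem gives a measure of mass $f(E)$ and sets $\Omega_G$ with $\lambda(\bigcup_{j\in J}\Omega_{G_j})=f(G_J)$. Then $\lambda(\Omega_G\cap\Omega_{G'})=y_G\cdot y_{G'}$, which gives the isometry. Up to null sets, the family $(\Omega_G)$ is closed under unions, and under intersections by Theorem \ref{thm:meet}.

By Proposition \ref{prop:layers}, $\C\cap E=P_E\C$ is the closed convex cone generated by the $y_G$, $G\subset E$. The level sets of a finite positive combination $V$ of the $1_{\Omega_G}$ belong to the family, so $(V-t)_+$ is again such a combination. The last claim follows by continuity.
\end{proof}

\section{The Buffet from Stochastic Stability}\label{sec:buffet}

\begin{proof}[Proof of Theorem \ref{thm:main}, (i)$\Rightarrow$(ii)]
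{\it The common part.} Let $\Pi$ be the nearest point map onto $\C^0$. Put $u_i=\Pi v^i$ and $r_i=v^i-u_i$. These vectors are $\{i\}$-remote. We have $r_i\cdot u_i=0$, and $r_i\cdot W\leq0$ for $W\in\C^0$. By \eqref{eq:ibp} with $h=r_1$,
$$
\tfrac12\,\E|r_1-r_2|^2\leq\E\,r_1\cdot(v^1-v^2)=\E\,r_1\cdot y_{\{1\}}\leq0 .
$$
So all the $r_i$ are equal. With $q_0=|r_1|^2$, we get $v^i\cdot v^j=q_0+u_i\cdot u_j$ for all $i,j$.

\medskip\noindent{\it The dishes.} Fix an outcome as in Section \ref{sec:geometry}. Since $\I$ is an elementary extension, every vector of $\mathcal H$ has the same distance to $\C$ as to $\C^0$. Thus $\Pi$ agrees on $\mathcal H$ with the nearest point map onto $\C$. That map sends each flat $E$ into itself, because $P_E\C\subset\C$.

Let $S=\{1,\dots,n\}$, and apply Corollary \ref{cor:sets} to $E=[S\cup\{n+1\}]$. Write $\Omega_S=\Omega_{[S]}$ and $\Omega_i=\Omega_{\{i\}}$. As $u_i\in\C\cap[\{i\}]$, it corresponds to a function $F_i\geq0$ that vanishes off $\Omega_i$. As $\sum_{i\in S}y_{\{i\}}-y_S\in\C$, we have $\Omega_S=\bigcup_{i\in S}\Omega_i$.

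Consider the test functions $\phi=1$ and $\phi(x)=(b\cdot x-t)_+$ on $\R_+^n$, where $b\in\R_+^n$ and $t\geq0$. For each of them, $\phi(F_1,\dots,F_n)1_{\Omega_S}$ corresponds to a vector $h_\phi$, namely
$$
h_\phi=y_S,\qquad\text{respectively}\qquad h_\phi=\Pi\Big(\sum_{i\leq n}b_iu_i-t\,y_S\Big).
$$
Indeed, the positive part of a function is the nearest nonnegative function, and here it lies in the image of $\C\cap E$. These formulas no longer involve $\I$. They show that $h_\phi$ is a measurable, $S$-remote random vector.

The test functions determine Laplace transforms, through $e^{-z}=1-z+\int_0^\infty(z-t)_+e^{-t}dt$. So they determine finite signed measures on $\R_+^n$ with a first moment. Let $\Lambda_n$ and $\Lambda'_n$ be the images of $1_{\Omega_S}\lambda$ and $F_{n+1}1_{\Omega_S}\lambda$ under $(F_1,\dots,F_n)$. We have $\int\phi\,d\Lambda_n=h_\phi\cdot y_S$ and $\int\phi\,d\Lambda_n'=h_\phi\cdot u_{n+1}$. Hence both are random measures that do not depend on our choices, and $\Lambda_n$ is $S$-remote. Apply \eqref{eq:ibp} to $h_\phi$ times a bounded function of $(q_0,\Lambda_n)$. The common part cancels, and we obtain
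\begin{equation}\label{eq:rule2}
\E[\Lambda_n'\mid q_0,\Lambda_n]=\frac{x_1+\dots+x_n-1}n\,\Lambda_n .
\end{equation}
The left-hand side is a nonnegative measure. For $n=1$ this shows that $F_1\geq1$ on $\Omega_1$, and by symmetry $F_i\geq1$ on $\Omega_i$. Therefore $\Lambda_n$ does not charge the origin, and it is the projection of $\Lambda_{n+1}$ with the origin removed. Apply Kolmogorov's theorem separately for each position of the first nonzero coordinate. This gives a random measure $\Lambda$ on $\R_+^\N\setminus\{0\}$ with $u_i\cdot u_j=\int x_ix_j\,d\Lambda$. Its joint law with $q_0$ is invariant under permutations, and \eqref{eq:rule2} is \eqref{eq:rule}.

For all $i$ and $N$, $\inf_{j>N}|v^i-v^j|=0$ almost surely. So $\Lambda$-almost every sequence has infinitely many nonzero entries. By \eqref{eq:rule} with $n=1$ and symmetry, almost every sequence with some $x_i=1$ has no other nonzero entry. Hence $\Lambda$ is carried by $\mathcal X$.

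\medskip\noindent{\it Balance.} The mean overlap under $\Phi_\lambda\mu$ does not depend on $\lambda$. Its derivative in $\lambda^2$ at $0$ gives the identity of \cite{AiCo},
$$
\E\,q_{12}(q_{12}-2q_{13}-2q_{23}+3q_{34})=0 .
$$
Using \eqref{eq:GG} for $q_{34}$, and then for $q_{13}$ and $q_{23}$, reduces this to $\E\,q_{12}\kappa_3=\E\,q_{12}\kappa_1$. By symmetry and \eqref{eq:GG} again,
$$
\E\,q_{12}\kappa_1=\E\kappa_1^2,\qquad\E\,q_{12}\kappa_3=\E\,q_{23}\kappa_1=\tfrac12(\E\kappa_1\kappa_2+\E\kappa_1^2).
$$
So $\E(\kappa_1-\kappa_2)^2=0$, and the buffet is balanced.
\end{proof}

\section{Poisson Products from the Buffet}\label{sec:poisson}

Let $(q_0,\Lambda)$ be a balanced buffet, and let $\kappa$ be the common value of the $\kappa_i$. We sample countably many dishes and split each of them into a Poisson process of copies. The parameters are tuned so that the replicas that shared a dish choose the same copy with high probability.

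\subsection{Reweighting the Dishes}

Fix $M>0$. Given the buffet, take a Poisson process on $\mathcal X$ of intensity $M\Lambda$, and label its points by independent uniform variables $d\in[0,1]$. Let $X_i(d)$ be the $i$-th coordinate of the point labelled $d$, with $X_i=0$ away from the labels. Each $X_i$ has finite support. By the law of large numbers, as $M\to\infty$,
\begin{equation}\label{eq:discrete}
\frac1M\sum_dX_i(d)X_j(d)\to\int x_ix_j\,d\Lambda,\qquad q_0+\frac1M\sum_dX_i(d)(X_i(d)-1)\to\kappa
\end{equation}
in probability. By de Finetti's theorem, there is a random law $\nu$ such that the $X_i$ are independent samples from $\nu$ given $(\nu,q_0,\kappa)$. Every dish is taken infinitely often, so all labels belong to the countable set $\{d:\nu(X(d)>0)>0\}$.

Attach independent, identically distributed marks $\xi_d$ to these dishes. Let $D_n$ be the union of the supports of $X_1,\dots,X_n$. Let $\Psi(d)$ be a bounded function of $d$, of $q_0,\kappa,X_1,\dots,X_n$, and of the marks on $D_n$. Then
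\begin{equation}\label{eq:rule3}
\E\sum_{d\in D_n}\Psi(d)\Delta_n(d)=0,\qquad\Delta_n(d):=\sum_{i\leq n}X_i(d)-1-nX_{n+1}(d).
\end{equation}
Indeed, Mecke's formula turns the left-hand side into $M\,\E\int\phi\cdot(\sum_{i\leq n}x_i-1-nx_{n+1})\,d\Lambda$. Here $\phi$ depends only on $(x_1,\dots,x_n)$ and $(q_0,\Lambda_n)$, and vanishes at the origin. So \eqref{eq:rule} applies.

Fix $L\geq2$. Let $\chi(X)$ be an indicator, possibly depending on $(q_0,\kappa)$, that vanishes unless $X$ has at most $L$ nonzero values, all in $[1+1/L,L]$. For a positive function $w$ of the mark, put
$$
\rho(X)=\chi(X)\prod_dw(\xi_d)^{X(d)},\qquad Z_w=\nu(\rho).
$$
Write $\E'$ for expectation restricted to the event $\{\nu(\chi)>0\}$. On that event, $\langle\cdot\rangle_w$ denotes the average over independent samples from $\rho\nu/Z_w$.

\begin{lem}\label{lem:invariance}
Suppose that $\inf w>0$ and $\E w(\xi)=1$. Then $Z_w<\infty$ almost surely. For bounded functions $F(q_0,X_1,\dots,X_n)$ and $\phi(\xi)$,
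\begin{equation}\label{eq:invariance}
\E'\langle F\rangle_w=\E'\langle F\rangle_1,\qquad
\E'\Big\langle\sum_dX_1(d)\big(\phi(\xi_d)-\E[w\phi]\big)\Big\rangle_w=0 .
\end{equation}
\end{lem}

\begin{proof}
Suppose first that $w$ is bounded. We show that \eqref{eq:rule3} survives the reweighting. Apply it with $n+j$ samples and the test function $\Psi(d)1_{d\in D_n}\prod_{i\leq n+j}\rho(X_i)$. Write $\bar x=\nu(X(d))$ and $\tilde x=\nu(\rho X(d))$. With $p(z)=z^j$, the result is
$$
\E\sum_{d\in D_n}\Psi(d)\prod_{i\leq n}\rho(X_i)\Big[p(Z_w)\Big(\sum_{i\leq n}X_i(d)-1-n\bar x\Big)+p'(Z_w)(\tilde x-Z_w\bar x)\Big]=0 .
$$
By polynomial approximation in $C^1$, this holds for $p(z)=(z+\epsilon)^{-n}$. The bracket then equals
$$
(Z_w+\epsilon)^{-n}\Big(\sum_{i\leq n}X_i(d)-1-n\,\frac{\tilde x+\epsilon\bar x}{Z_w+\epsilon}\Big).
$$
Since $\E\sum_dX_1(d)\leq M$, dominated convergence as $\epsilon\to0$ gives
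\begin{equation}\label{eq:rule4}
\E'\Big\langle\sum_{d\in D_n}\Psi(d)\Delta_n(d)\Big\rangle_w=0 .
\end{equation}

Now let $w=\psi(B_1)$, where $B$ is a Brownian motion and $\psi$ is Lipschitz and bounded above and away from $0$. The martingale $w_t=\E[w\mid B_t]$ starts at $1$ and satisfies $dw_t=w_t\sigma_t\,dB_t$, where $\sigma_t$ is a bounded function of $B_t$. Run independent copies on the dishes, and let $\partial_d$ be the derivative in the logarithm of the weight of $d$. For $\mathcal A=\langle F\rangle_{w_t}$ or $\mathcal A=\log(Z_{w_t}/\nu(\chi))$, It\^o's formula gives
$$
\frac d{dt}\E'\mathcal A=\frac12\,\E'\sum_d\sigma_{t,d}^2\,(\partial_d-1)\partial_d\mathcal A .
$$
The sum converges boundedly because of $\chi$, so the formula follows from the case of finitely many dishes. For both choices, $\partial_d\mathcal A=\langle\Psi(d)\rangle_{w_t}$, where $\Psi(d)$ depends on $k$ samples and vanishes for $d\notin D_k$. In the first case $k=n+1$ and $\Psi(d)=F\cdot(\sum_{i\leq n}X_i(d)-nX_{n+1}(d))$. In the second, $k=1$ and $\Psi(d)=X_1(d)$. Hence $(\partial_d-1)\partial_d\mathcal A=\langle\Psi(d)\Delta_k(d)\rangle_{w_t}$, and the derivative vanishes by \eqref{eq:rule4}. This proves the first identity in \eqref{eq:invariance}, and also
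\begin{equation}\label{eq:log}
\E'\log(Z_w/\nu(\chi))=0 .
\end{equation}
Both statements involve only the law of $w$. By approximation, they hold for every $w$ of mean one that is bounded above and away from $0$. Differentiating \eqref{eq:log} for $we^{t\phi}/\E[we^{t\phi}]$ at $t=0$ gives the second identity.

In general, apply these results to $(w\wedge K)/\E(w\wedge K)$ and let $K\to\infty$. The logarithms in \eqref{eq:log} are uniformly bounded below, so $Z_w<\infty$ by Fatou's lemma. The reweighted measures then converge in total variation, and \eqref{eq:invariance} passes to the limit.
\end{proof}

\subsection{End of the Proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, (ii)$\Rightarrow$(iii)]
{\it Truncation.} Fix a small $\eta>0$. Let $\chi(X)=1$ if $X$ has at most $L$ nonzero values, all in $[1+1/L,L]$, and
$$
q_0+\frac1M\sum_dX(d)^2\leq1+\eta,\qquad\Big|q_0+\frac1M\sum_dX(d)(X(d)-1)-\kappa\Big|\leq\eta .
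$$
By \eqref{eq:discrete}, we can choose $M\geq1/\eta$ and then $L$ so that $\E\nu(\chi)\geq1-\eta$. As $\eta\to0$, the law of the off-diagonal array $q_0+\frac1M\sum_dX_i(d)X_j(d)$ under $\E'\langle\cdot\rangle_1$ then tends to $\prob$. In what follows, any fixed Poisson product is used on the event that the measure being normalized is zero.

\medskip\noindent{\it Splitting.} Put $s=1+1/L$ and take $1<\alpha<s$. Let the mark $\xi=(\Gamma_j)$ be a Poisson process of rate one, and set
$$
p_j=\Gamma_j^{-1/\alpha},\qquad W=1+\Big(\sum_jp_j^s\Big)^{1/s},\qquad w=\frac W{\E W},\qquad\phi=1-\frac{p_1}W .
$$
The mean $\E p_1=\Gamma(1-1/\alpha)$ is finite, and it tends to infinity as $\alpha\downarrow1$. On the other hand,
$$
\E(W-p_1)\leq1+\Big(\sum_{j\geq2}\frac{\Gamma(j-s/\alpha)}{\Gamma(j)}\Big)^{1/s}
$$
stays bounded. Therefore $\E[w\phi]\to0$.

On pairs $(X,\mathbf j)$, where $\mathbf j=(j_d)$ is indexed by the support of $X$, consider the measure
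\begin{equation}\label{eq:split}
\chi(X)\,\nu(dX)\prod_d\big(p_{d,j_d}/\E W\big)^{X(d)} .
\end{equation}
Associate with $(X,\mathbf j)$ the vector $\sqrt{q_0}\,e_0+M^{-1/2}\sum_dX(d)\,e_{d,j_d}$. The mass of \eqref{eq:split} is at most $Z_w$, because $\sum_jp_j^x\leq W^x$ for $x\geq s$. Its part with all $j_d=1$ has density
$$
\prod_d(1-\phi(\xi_d))^{X(d)}\geq1-\sum_dX(d)\phi(\xi_d)
$$
with respect to $\rho\nu$. By Lemma \ref{lem:invariance}, $\E'\langle\sum_dX_1(d)\phi(\xi_d)\rangle_w\leq L^2\E[w\phi]\to0$. Thus, up to an error in total variation whose mean tends to $0$, a sample from the normalization of \eqref{eq:split} has all $j_d=1$ and has $X$ distributed as under $\langle\cdot\rangle_w$. By the first identity in \eqref{eq:invariance}, its overlap law converges as $\alpha\downarrow1$ to the one obtained after truncation.

\medskip\noindent{\it Finitely many types.} Fix $\alpha$ close to $1$. In \eqref{eq:split}, replace $\nu$ by the empirical measure of $X_1,\dots,X_N$. Since \eqref{eq:split} has finite mass, the law of large numbers shows that the overlap law converges as $N\to\infty$. Given $q_0,\kappa,X_1,\dots,X_N$, we now have a measure of the form in Definition \ref{df:product}. Its types are the $X_k$ with $\chi(X_k)=1$, with $a_d=\alpha/\sqrt M$ and $\theta_d^k=X_k(d)/\alpha$. It remains to enforce \eqref{eq:balance} and the bound on the norms.

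\medskip\noindent{\it Exact balance.} For $\alpha$ close to $1$, the quantity in \eqref{eq:balance} is within $2\eta$ of $\kappa$ for every type. Add one dish $*$, used by all types, with $a_*^2=\sqrt\eta$. Choose $\theta_*^k>1$ so that the quantity becomes $\kappa+3\eta$. Then $\theta_*^k\leq1+5\sqrt\eta$. Multiply $\pi_k$ by $\theta_*^k-1$. The total mass of type $k$ is thereby multiplied by $(\theta_*^k-1)\sum_j\Gamma_{*,j}^{-\theta_*^k}$. Since $\Gamma_{*,j}/j\to1$, this factor tends to $1$ as $\eta\to0$, uniformly in $k$. Inner products change by $O(\sqrt\eta)$. Finally, multiplying all vectors by a constant $1-O(\sqrt\eta)$ puts them in the unit ball and preserves the balance.

The result is a mixture of Poisson products. Its law tends to $\prob$ when $N\to\infty$, $\alpha\downarrow1$ and $\eta\to0$, in this order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, (iii)$\Rightarrow$(i)]
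The stable laws form a closed convex set, so it suffices to treat a Poisson product. Put
$$
\Gamma'_{d,j}=\Gamma_{d,j}\exp\big(-\lambda a_d\,l(e_{d,j})+\lambda^2a_d^2/2\big).
$$
Dividing the points of a Poisson process of rate one by independent, identically distributed positive variables of mean one gives a Poisson process of rate one. Under \eqref{eq:cavity}, the weight of $(k,(j_d))$ becomes, up to a common factor,
$$
\pi_k\prod_{d\in D_k}(\Gamma'_{d,j_d})^{-\theta_d^k}\ \exp\Big(-\frac{\lambda^2}2\sum_da_d^2\theta_d^k(\theta_d^k-1)\Big).
$$
The exponential does not depend on $k$, by \eqref{eq:balance}. Putting the new points in increasing order amounts to an isometry.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:extreme}]
By Milman's theorem, the extreme points of the compact set in (iii) lie in the closure of the set of Poisson products.

A Poisson product has a natural buffet, with one atom of mass $a_d^2$ for each pair $(d,j)$ that is used. The coordinate $x_i$ of this atom is $\theta_d^k$ if replica $i$ has type $k$ and $j_d=j$, and is $0$ otherwise. To check \eqref{eq:rule}, apply Mecke's formula to the Poisson points used by the first $n$ replicas. Let $P(\gamma)$ be the probability of drawing these replicas, as a function of the position $\gamma$ of one such point. With $\bar x$ the mean of $x_{n+1}$ under $\mu$, we have $(\gamma P)'=(1-\sum_{i\leq n}x_i+n\bar x)P$. Since $\gamma P(\gamma)$ vanishes at $0$ and at $\infty$, integration in $\gamma$ gives \eqref{eq:rule}.

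Hence \eqref{eq:GG} holds with the deterministic constant \eqref{eq:balance}, which is then $\E q_{12}$. These are the Ghirlanda--Guerra identities, and they pass to weak limits. They also pass to mixtures with a common $\kappa$. For example, take $q_0=0$, one type and one dish, with $(\theta,a^2)=(2,1/8)$ or $(3,1/24)$. The two laws are different and both have $\kappa=1/4$. Their average is stochastically stable and satisfies the identities, but it is not extreme.
\end{proof}

\end{document}
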